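# The Bit Complexity of Non-Convex Federated Learning under Byzantine Attacks and Data Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor, how many bits federated learning (FL) needs to find an $\varepsilon$-stationary point of a smooth non-convex loss. There are $M$ users, the model has dimension $p$, and the initial gap is $\Delta$. Each local gradient differs from the global one by at most $\theta$, and this difference is $\tau$-Lipschitz. For many users, small $\varepsilon$ and high dimension, the answer is
$$\Theta\!\left(p\cdot\min\Big\{\sqrt M,\frac{\theta}{\varepsilon}\Big\}\cdot\frac{\tau\Delta}{\varepsilon^2}\right).$$
The lower bound holds for every randomized interactive protocol, with unlimited local computation, arbitrary encodings, a free downlink and no attackers. A protocol based on local updates and the geometric median attains it with a fraction $\delta$ of Byzantine users, whenever $\varepsilon$ is at least a constant multiple of $\delta\theta$. No protocol reaches accuracy $\delta\theta/3$. Thus Byzantine attacks limit the attainable accuracy, but above that limit they change the communication cost only by a constant factor.

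## I. Introduction

In FL, a server trains a model with users who keep their data, and communication is often the scarcest resource. The usual ways to save it are to run many local updates between messages, to contact only some users, and to compress what they send.

Two obstacles limit these savings. With heterogeneous data, progress on one user's loss need not be progress on the global loss. In addition, some users may be Byzantine and send arbitrary messages. This paper asks how much communication is unavoidable under both obstacles.

### A. Related Works

**Table I.** Communication bounds for FL (leading terms; $L$ is the smoothness constant).

| Reference | Losses | Scope | Result |
|---|---|---|---|
| [5], [6] | non-convex | algorithms, no attack | $O(p\sqrt M L\Delta/\varepsilon^2)$ real numbers |
| [5], [12] | non-convex, smooth in mean square | restricted gradient methods | $\Omega(\sqrt M L\Delta/\varepsilon^2)$ gradients |
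| [8] | non-convex | zero-respecting methods | $\Omega(\tau\Delta/\varepsilon^2)$ rounds |
| [16] | quadratic | all protocols | $\Omega(Mp\log(1/\varepsilon))$ bits for small $\varepsilon$ |
| This paper | non-convex, each one smooth | all protocols, with or without attack | $\Theta(p\min\{\sqrt M,\theta/\varepsilon\}\tau\Delta/\varepsilon^2)$ bits |

Zuo et al. [1] combine local updates with the geometric median in an algorithm called RAGA. For non-convex losses and an honest majority, they bound the gradient norm by a quantity that remains of order $\theta$ even without attackers. Some error floor is necessary when attackers are present [2]. Later work gives optimal oracle complexity within a class of aggregation-based methods [3], and acceleration for strongly convex losses [4].

Without attackers, the best non-convex rates come from variance reduction, combined with sampling [5] or compression [6]. Local updates can replace $L$ by the similarity parameter $\tau$ [7]–[9].

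The corresponding lower bounds restrict the method. They count oracle calls [10]–[12], assume a zero-respecting algorithm [8], or let an adversary choose the compressor [13]. Their hard instances do not constrain a user who may describe its loss in any way it likes. Arjevani and Shamir [14] asked for multi-round lower bounds without such assumptions.

Unrestricted bounds go back to Tsitsiklis and Luo [15]. They concern convex problems or global minimization [16], [17], or local search and potential games [18], [19]. We know of no published bound of this kind that matches the non-convex rates above.

### B. Motivations and Contributions

The known bounds leave room for a much better encoding, or a much better use of local computation. We rule out both.

- **A lower bound for all protocols** (Theorem 1, the main result). It is simultaneously tight in $p,M,\theta,\tau,\Delta$ and $\varepsilon$, with no logarithmic loss.
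- **A matching Byzantine-resilient protocol** (Theorem 2). It works down to a constant multiple of the optimal error floor.

The lower bound embeds a pointer-chasing problem [20] in a smooth loss. Each pointer is the average of vectors held by different users, so learning it requires a long message from most of them. The vectors sit among decoys, so work on one pointer cannot begin until the previous one is known.

Hiding each link of a chain in noise is an idea from oracle lower bounds [11], and hidden paths are used in [18], [19]. The new steps are an argument that adds up the bit costs of the links under arbitrary interaction, and an embedding that reuses the same $p/2$ coordinates for every link.

### C. Organization and Notation

Section II defines the model, Section III gives the protocol, and Section IV states the results. The main proofs are in the appendices.

Norms are Euclidean for vectors and spectral for matrices. A function is $L$-smooth if its gradient is $L$-Lipschitz. A set is $r$-separated if distinct points in it are at distance at least $r$. The letter $C$ denotes an absolute constant that may change between occurrences.

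## II. Problem Statement

There is one server and a set $\mathcal M$ of $M$ users. An unknown fixed set $\mathcal B$ of at most $\delta M$ users is Byzantine, where $\delta M$ is an integer and $\delta<1/2$. Each honest user $m$ knows its loss $F_m:\mathbb R^p\to\mathbb R$ completely. The global loss is
$$F=\frac1{|\mathcal M\setminus\mathcal B|}\sum_{m\notin\mathcal B}F_m .$$

**Problem 1.** The server must output $\hat w$ with $\|\nabla F(\hat w)\|\le\varepsilon$, with probability at least $2/3$ for every admissible input and attack.

A *protocol* produces a transcript one bit at a time. The transcript so far and the public coins determine who speaks next. An honest speaker sends any measurable function of its input, the transcript, the public coins and its private coins. Everyone sees the transcript, so the downlink is free. The output depends on the transcript and the public coins. The *cost* is the maximum transcript length.

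Byzantine users know all the losses and the whole past, but not future coin tosses.

## III. Proposed Protocol

The protocol combines recursive gradient estimates [5], corrected local updates [7], [8], clipping [22], [23], and quantization relative to a reference point [24]. A vote protects the local updates from attackers. Set
$$\varepsilon_0=10^{-4}\varepsilon,\quad n=\min\{M,\lceil\theta^2/\varepsilon_0^2\rceil\},\quad k=\lceil\sqrt n\rceil,\quad r=\sqrt n\,\varepsilon_0,$$
$$K=\lceil 2L/\tau\rceil,\quad h=\frac{\varepsilon_0}{2\tau K},\quad T=\lceil\tau\Delta/\varepsilon_0^2\rceil .$$

**Encoding.** Let $\mathcal Q_a(x)$ round each coordinate of $x$, randomly and without bias, to an adjacent multiple of $a/\sqrt p$. Then $\|\mathcal Q_a(x)-x\|\le a$. By a volume count, a ball of radius $R$ contains at most $(5R/a+3)^p$ points of this grid.

Every vector message is an index into the grid points of a publicly known ball, and so takes $O(p\log(2+R/a))$ bits. A Byzantine message also decodes to a point of that ball. An honest user whose vector falls outside the ball sends an arbitrary index.

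Users are sampled uniformly and independently. Start at $w^0=0$, and for $t=0,\dots,T-1$ do the following.

**Step 1 (Gradient Estimate).** If $k$ divides $t$, form a committee consisting of all users if $n=M$, and of $n$ sampled users otherwise. Each member reports $\mathcal Q_r(\nabla F_m(w^t))$. The server computes a geometric median of the reports, projects every report onto the ball of radius $15\theta$ around it, and lets $g^t$ be the average.

At $t=0$ the encoding ball has center $0$ and radius $\theta+\sqrt{2L\Delta}+r$. Later it has radius $22r$. Its center is then $d^{t-k}+\dots+d^{t-1}$ (see Step 3) plus the user's previous committee report if $n=M$, or plus the previous median if $n<M$.

If $k$ does not divide $t$, then $k$ sampled users report $\mathcal Q_{\varepsilon_0}(\nabla F_m(w^t)-\nabla F_m(w^{t-1}))$, in the ball of radius $6\varepsilon_0$ around $d^{t-1}$. The server adds their average to $g^{t-1}$ to obtain $g^t$.

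**Step 2 (Local Updates).** Define the local models
$$\Psi_m(s)=F_m(w^t+s)-F_m(w^t)+\langle g^t-\nabla F_m(w^t),s\rangle .$$
A sampled leader $m$ starts from $s=0$ and makes at most $K$ updates. It stops early if $\|\nabla\Psi_m(s)\|\le\varepsilon/2$. Otherwise it replaces $s$ by a point of $(h/\sqrt p)\mathbb Z^p$ nearest to $s-h\nabla\Psi_m(s)/\|\nabla\Psi_m(s)\|$.

The leader sends $s$, in the ball of radius $\varepsilon_0/\tau$ around $0$. It also sends $d=\mathcal Q_{\varepsilon_0}(\nabla F_m(w^t+s)-\nabla F_m(w^t))$, in the ball of radius $(1+L/\tau)\varepsilon_0$ around $0$.

**Step 3 (Vote).** A jury of $\lceil5\ln(100T)\rceil$ users is sampled. Juror $m$ approves if
$$\Psi_m(s)\le\varepsilon_0^2/\tau\quad\text{and}\quad\|d-\nabla F_m(w^t+s)+\nabla F_m(w^t)\|\le3\varepsilon_0 .$$
If a majority approves, set $w^{t+1}=w^t+s$ and $d^t=d$. Otherwise set $w^{t+1}=w^t$ and $d^t=0$.

The output is chosen uniformly from $w^1,\dots,w^T$.

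## IV. Analysis of Communication and Robustness

### A. Assumptions

**Assumption 1 (Smoothness and Gap).** Every honest $F_m$ is $L$-smooth, and $F(0)-\inf F\le\Delta$.

**Assumption 2 (Data Heterogeneity).** For every honest $m$, the map $\nabla F_m-\nabla F$ has norm at most $\theta$ everywhere and is $\tau$-Lipschitz, where $0<\tau\le2L$.

For $\tau=2L$ the Lipschitz condition is automatic, and we recover the heterogeneity assumption of [1]. Write
$$\rho=\min\{\sqrt M,\theta/\varepsilon\},\qquad\Lambda=\tau\Delta/\varepsilon^2,\qquad\lambda=\log(4L/\tau).$$

**Assumption 3 (Parameter Range).** For a sufficiently large absolute constant $C_0$,
$$\rho\ge C_0,\qquad C_0\rho\le\Lambda\le\rho\,\theta^2/\varepsilon^2,\qquad p\ge C_0(\Lambda/\rho)\log(\Lambda p).$$

### B. Communication Analysis

**Theorem 1.** Let Assumption 3 hold. Every protocol that solves Problem 1 under Assumptions 1 and 2 has cost $\Omega(p\rho\Lambda)$. This is true even if $\mathcal B=\emptyset$, every $F_m$ is $\tau/2$-smooth, and $\|\nabla F_m\|\le\theta/2$ everywhere.

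*Proof.* See Appendix A. ∎

**Theorem 2.** Let Assumptions 1–3 hold and let $\varepsilon\ge10^4\delta\theta$. The protocol of Section III solves Problem 1 with cost
$$O\!\left(p(\rho+\lambda)\Lambda+p\rho^2\log\frac{4L\theta}{\tau\rho\varepsilon}\right).$$

*Proof.* See Appendix B. ∎

The restriction on $\varepsilon$ is necessary up to a constant, by the indistinguishability argument of [2].

**Proposition 1.** If $\Lambda\ge9$ and $\varepsilon\le\delta\theta/3$, no protocol solves Problem 1.

*Proof.* Give $\delta M$ users the loss $\frac L2\|w\|^2+3\varepsilon w_1/\delta$, and the others $\frac L2\|w\|^2$. The first group may be honest, or it may be Byzantine and behave identically. Both cases satisfy Assumptions 1 and 2. The two global gradients differ by $3\varepsilon$ everywhere, so no output is correct in both. ∎

**Corollary 1.** Under the hypotheses of Theorem 2, suppose also that $\lambda\le\rho$ and $\rho\log\frac{4L\theta}{\tau\rho\varepsilon}\le\Lambda$. Then the minimum cost of Problem 1 is
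$$\Theta\!\left(p\cdot\min\left\{\frac{\sqrt M\,\tau\Delta}{\varepsilon^2},\ \frac{\theta\tau\Delta}{\varepsilon^3}\right\}\right).$$

**Remark 1.**

- Fix $L,\tau,\theta,\Delta$. Assumption 3 and the two extra conditions of Corollary 1 hold once $M$ is large, $\varepsilon$ is small, and $p$ is a large enough multiple of $\varepsilon^{-2}\log(1/\varepsilon)$.
- Taking $\tau=2L$ and $\theta$ large shows that the rate $p\sqrt ML\Delta/\varepsilon^2$ of [5], [6] cannot be improved by any protocol.
- Local updates replace $L$ by $\tau$. About $L/\tau$ of them per iteration suffice, and further local computation saves at most a constant factor.
- At the error floor $\varepsilon\asymp\delta\theta$, the cost has order $p\min\{\sqrt M,1/\delta\}\,\tau\Delta/(\delta\theta)^2$.
- The hard losses also satisfy the bounded-gradient assumption of [1]. Theorem 1 covers stochastic gradients, since a user who knows its loss can simulate them. Theorem 2 uses exact local gradients.

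## V. Conclusion

In the range of Corollary 1, the bit complexity of non-convex FL is now known up to a constant factor, with or without Byzantine users. The constants are large and were not optimized. The results do not settle the cases of very few users, low dimension, or $\tau\Delta>\rho\theta^2$.

## Appendix A: Proof of Theorem 1

We work first with $N$ honest users. Suppose they hold random inputs $I=(I^1,\dots,I^N)$, and $U$ is a jointly distributed element of a finite set. They run a protocol of cost at most $n$. Then each user privately writes a list of at most $\ell$ guesses, using its input, the transcript and its coins. Let
$$\mathrm{List}(U\mid I;n,\ell)$$
be the supremum of the probability that some list contains $U$. By averaging over the coins, deterministic protocols give the same supremum.

We repeatedly use the *rectangle property*. In a deterministic protocol, the inputs that produce a given transcript form a product set. Its $i$th factor consists of the inputs consistent with user $i$'s messages.

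**Lemma 1 (One Link).** Let $R_0=2^{14}$, $N\ge8$ and $D\ge1$. There are a 10-separated set $\mathcal C$ in the ball of radius $2R_0$ around $0\in\mathbb R^D$, and a random tuple $(z^1,\dots,z^N,c)$ with $c\in\mathcal C$, such that
$$\|z^i\|\le R_0\sqrt N,\qquad\Big\|\frac1N\sum_iz^i-c\Big\|\le1,$$
and $\mathrm{List}(c\mid z;ND,\ell)\le N\ell\,2^{-D}$ for every $\ell\ge1$.

*Proof.* See Appendix C. ∎

We join $J$ links into a chain. Fix finite sets $\mathcal U$ of addresses and $\mathcal A$ of labels, and an address $u_0$. Independently draw $J$ tuples $(z_j^1,\dots,z_j^N,c_j)$ from Lemma 1, and uniform $u_j\in\mathcal U$ and $a_j\in\mathcal A$ for $1\le j<J$. User $i$ receives the tables
$$Z_j^i:\mathcal U\to\mathbb R^D\ \ (1\le j\le J),\qquad H_j^i:\mathcal C\to\mathcal U,\quad A_j^i:\mathcal U\to\mathcal A\ \ (1\le j<J).$$
Each table has one planted entry:
$$Z_j^i(u_{j-1})=z_j^i,\qquad H_j^i(c_j)=u_j,\qquad A_j^i(u_j)=a_j .\tag{1}$$
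Every other entry is a *decoy*. It is drawn independently of everything else, with the marginal law of that table's planted entry.

Call the tables *collision-free* if the labels $A_j^1(u),\dots,A_j^N(u)$ are distinct for every $j$ and every $u\ne u_j$.

**Lemma 2 (The Chain).** There is an absolute $C$ such that, if $D\ge C\log(JND)$, one can choose $|\mathcal U|,|\mathcal A|\le(JND)^C$ with the following properties. The tables are collision-free with probability at least $0.99$. Every protocol of cost at most $JND$ outputs $c_J$ with probability at most $0.04$.

*Proof.* See Appendix D. ∎

**Lemma 3 (Embedding).** There are absolute constants $N_0,c_0,C>0$ with the following property. Let $N\ge N_0$ and $b=\lceil\log_2(|\mathcal U||\mathcal A|)\rceil$. From its own tables, user $i$ can build a function $f_i$ of
$$x=(v,y_1,\dots,y_{J-1})\in\mathbb R^D\times(\mathbb R^b)^{J-1}$$
such that:

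(a) $f_i$ is $C\sqrt N$-smooth and $\|\nabla f_i\|\le C(\sqrt N+\sqrt J)$.

For collision-free tables, the average $f=\frac1N\sum_if_i$ also satisfies:

(b) $f(0)-\inf f\le CJ$;

(c) $\|\nabla f(x)\|\le c_0$ implies $\|v-c_J\|<3$.

*Proof.* See Appendix E. ∎

To deduce the theorem, take a small absolute constant $\alpha>0$ and set
$$N=\lfloor\alpha\rho^2\rfloor,\qquad J=\lfloor\alpha\Lambda/\rho\rfloor,\qquad D=\lfloor p/2\rfloor .$$
Since $JND\le\Lambda^2p$, we have $b=O(\log(\Lambda p))$. For $C_0$ large, Assumption 3 therefore gives $N\ge N_0$, $J\ge1$, $D\ge C\log(JND)$ and $D+Jb\le p$. Regard each $f_i$ as a function on $\mathbb R^p$ that ignores the extra coordinates.

Form $N$ groups of $\lfloor M/N\rfloor$ users, and give the remaining users the zero loss. Put $\gamma=M/(N\lfloor M/N\rfloor)\in[1,2]$. Users in group $i$ receive
$$F_m(w)=\gamma\,\frac{\varepsilon s}{c_0}f_i(w/s),\qquad s=\frac{4C\sqrt N\,\varepsilon}{c_0\tau},$$
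with $C$ from Lemma 3. Then $F(w)=(\varepsilon s/c_0)f(w/s)$.

By (a), every $F_m$ is $\tau/2$-smooth. Both $N$ and $J$ are at most $\alpha\theta^2/\varepsilon^2$, so $\|\nabla F_m\|\le\theta/2$ for small $\alpha$. For collision-free tables, (b) bounds the gap by $O(J\sqrt N\varepsilon^2/\tau)$, which is at most $\Delta$ for small $\alpha$. Assumptions 1 and 2 follow.

The $N$ table holders can simulate any protocol for these losses at no extra cost. By (c), an $\varepsilon$-stationary point determines $c_J$, because $\mathcal C$ is 10-separated. A protocol for Problem 1 thus finds $c_J$ with probability at least $0.99\cdot\frac23$. By Lemma 2 its cost exceeds $JND=\Omega(p\rho\Lambda)$. ∎

## Appendix B: Proof of Theorem 2

The hypotheses give $\delta\theta\le\varepsilon_0$, $\delta\le10^{-4}$, $r\le\sqrt2\,\theta$ and $\rho\le k=O(\rho)$. If $n<M$, then also $r\ge\theta$.

Let $\mathcal G$ be the event that at most a third of every committee and every jury is Byzantine. By Hoeffding's inequality, a sample of size $l$ violates this with probability at most $\exp(-l/5)$. The juries therefore contribute failure probability at most $0.01$.

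Committees can fail only if $n<M$. In that case $\Lambda\le\rho\theta^2/\varepsilon^2$ shows that there are at most $n+2$ of them, and $n\ge10^8$. Hence $\Pr(\mathcal G)\ge0.98$.

**Votes.** Write $E_t=\|g^t-\nabla F(w^t)\|$. For $\|s\|\le\varepsilon_0/\tau$, let $D_m=\nabla F_m(w^t+s)-\nabla F_m(w^t)$, and define $D$ likewise from $F$. For honest $m$, Assumption 2 gives
$$\|D_m-D\|\le\varepsilon_0,\qquad\big|\Psi_m(s)-F(w^t+s)+F(w^t)-\langle g^t-\nabla F(w^t),s\rangle\big|\le\frac{\varepsilon_0^2}{2\tau}.\tag{2}$$

An honest leader's update has rounding error at most $h/2$, and so has length at most $3h/2$. Thus its proposal satisfies $\|s\|\le\varepsilon_0/\tau$. Since $Lh\le\varepsilon_0/4$, each update lowers $\Psi_m$ by at least
$$\frac h2\cdot\frac\varepsilon2-\frac98Lh^2\ge\frac{h\varepsilon}8.\tag{3}$$
In particular $\Psi_m(s)\le0$. By (2), every honest juror approves, so on $\mathcal G$ the proposal is accepted.

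Conversely, on $\mathcal G$ every accepted proposal was approved by some honest user. It therefore satisfies $\|d-D\|\le4\varepsilon_0$, and $\|d-D_m\|\le5\varepsilon_0$ for all honest $m$. These bounds also hold after a rejection, with $s=d=0$.

**Committees.** Honest reports lie within $\theta+r\le3\theta$ of $\nabla F(w^t)$. Let $\hat\delta\le1/3$ be the Byzantine fraction and $z$ the median. As in [25] and [1], compare the median's objective at $z$ and at $\nabla F(w^t)$. The triangle inequality gives
$$(1-2\hat\delta)\|z-\nabla F(w^t)\|\le2(1-\hat\delta)\cdot3\theta .$$
So $z$ is within $12\theta$ of $\nabla F(w^t)$. The projection leaves honest reports unchanged and brings all others within $27\theta$ of $\nabla F(w^t)$.

At $t=0$, honest reports fit in their ball because $\|\nabla F(0)\|^2\le2L\Delta$. At later committees, the distance from an honest gradient to the center is at most $r+5k\varepsilon_0\le11r$ if $n=M$, and at most $13\theta+4k\varepsilon_0\le21r$ if $n<M$. By induction on $t$, all honest messages are encoded correctly on $\mathcal G$.

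**Estimation error.** Split the error accumulated since the last committee into honest and Byzantine terms. Define the honest terms using the intended rounded vectors. They then have conditional mean zero whether or not $\mathcal G$ occurs.

The honest committee term has second moment at most $2\varepsilon_0^2$. Rounding contributes at most $r^2/n$, and sampling contributes at most $\theta^2/n$ if $n<M$ and nothing otherwise. Each of the at most $k-1$ later honest terms is a martingale difference with second moment at most $2\varepsilon_0^2/k$.

On $\mathcal G$, a Byzantine difference report is within $10\varepsilon_0$ of $D$. The Byzantine terms thus contribute at most $27\delta\theta+10\delta(k-1)\varepsilon_0\le42\delta\theta$ in expectation. Therefore
$$\mathbb E[E_t\mathbf 1_{\mathcal G}]\le2\sqrt2\,\varepsilon_0+42\delta\theta\le45\varepsilon_0 .\tag{4}$$

**Descent.** Let $\mathcal L_t$ be the event that the leader is honest and makes all $K$ updates. By (2), (3) and the voting rule, on $\mathcal G$,
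$$F(w^{t+1})-F(w^t)\le\frac{\varepsilon_0}\tau\Big(E_t+\frac32\varepsilon_0-\frac\varepsilon{16}\mathbf 1_{\mathcal L_t}\Big).$$
Sum over $t$ and use (4). For uniformly random $t$, this gives
$$\Pr(\mathcal L_t\cap\mathcal G)\le16\cdot47.5\,\varepsilon_0/\varepsilon=0.076 .$$
By Markov's inequality, $\Pr(\mathcal G\cap\{E_t>\varepsilon/4\})\le0.018$. The leader is Byzantine with probability at most $10^{-4}$.

On the rest of $\mathcal G$, an honest leader stops early and its proposal is accepted. Then
$$\|\nabla F(w^{t+1})\|\le\varepsilon/2+\varepsilon_0+E_t\le\varepsilon .$$
The total failure probability is below $1/3$.

**Cost.** Outside committees, an iteration uses $O(pk+p\lambda+\log T)=O(p(\rho+\lambda))$ bits. Each committee after the first uses $O(np)$ bits, and there is one per $k$ iterations. These amounts total $O(p(\rho+\lambda)\Lambda)$.

The first committee uses
$$O\Big(np\log\Big(2+\frac{\theta+\sqrt{2L\Delta}}r\Big)\Big)=O\Big(p\rho^2\log\frac{4L\theta}{\tau\rho\varepsilon}+p\rho\sqrt\Lambda\Big)$$
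bits. Adding the two bounds proves the theorem. ∎

## Appendix C: Proof of Lemma 1

We use an inequality of Bobkov and Chistyakov [21], which follows from the sharp Young inequality. If $l$ independent random vectors in $\mathbb R^D$ have densities bounded by $A$, then their sum has density bounded by $(\mathrm e/l)^{D/2}A$.

Let $\xi^1,\dots,\xi^N$ be independent and uniform on the ball of radius $R_0\sqrt N$, with average $\bar\xi$. Since $\mathbb E\|\bar\xi\|^2\le R_0^2$, we have $\|\bar\xi\|\le2R_0$ with probability at least $3/4$.

Take a maximal 1-separated subset of the ball of radius $2R_0$. At most $21^D$ of its points lie within distance 10 of any one of them. Greedy coloring therefore splits it into at most $21^D$ classes that are 10-separated. For some class $\mathcal C$, the event $\mathcal E=\{\operatorname{dist}(\bar\xi,\mathcal C)\le1\}$ satisfies
$$\Pr(\mathcal E)\ge\tfrac34\,21^{-D}.\tag{5}$$
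Let $z$ have the law of $\xi$ conditioned on $\mathcal E$, and let $c$ be the point of $\mathcal C$ nearest to the average.

Run a deterministic protocol of cost $ND$ on the unconditioned inputs $\xi$. Transcripts of probability below $4^{-ND}$ have total probability at most $2^{-ND}\le2^{-8D}$.

Fix any other transcript. Conditionally on it, the inputs are independent by the rectangle property. At least half of the factors of the rectangle have probability at least $16^{-D}$. The corresponding inputs have conditional densities at most $(16/(R_0\sqrt N))^D/V_D$, where $V_D$ is the volume of the unit ball.

Now also fix $\xi^i$, which determines user $i$'s list. At least $N/4$ inputs with that density bound remain. Hence the sum of all inputs has conditional density at most $(53/(R_0N))^D/V_D$. The probability that $\bar\xi$ is within distance 1 of a given listed point is then at most $(53/R_0)^D\le2^{-8D}$.

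Sum over users and list entries, and divide by (5):
$$\mathrm{List}(c\mid z;ND,\ell)\le\tfrac43\,21^D(1+N\ell)\,2^{-8D}\le N\ell\,2^{-D}.\qquad∎$$

## Appendix D: Proof of Lemma 2

The key fact is that, while no user can list the address of a planted entry, the protocol learns almost nothing about its contents. This holds however strongly the users' entries are correlated. For $\eta\in(0,1)$, put
$$\ell(m)=\big\lceil(2N/\eta)^2\big(m+\ln(2/\eta)\big)\big\rceil .$$

**Lemma 4 (Planting).** Let $Y=(Y^1,\dots,Y^N)$ be independent of $(I,U)$, with marginal laws $\nu_i$. User $i$ holds $I^i$ and a table $X^i$ indexed by the possible values of $U$.

In the *null* experiment, the entries of each $X^i$ have law $\nu_i$ and are independent of each other and of everything else. In the *planted* experiment, each entry $X^i(U)$ is replaced by $Y^i$.

Run a deterministic protocol for $n$ bits, after which each user privately computes a string of fixed length. Let $\Sigma$ consist of the transcript and these strings, with at most $m$ bits in total. Then the laws of $(I,U,Y,\Sigma)$ in the two experiments are within total variation distance
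$$\mathrm{List}(U\mid I;n,\ell(m))+\eta .$$

*Proof.* Given $I$, the tables that produce a value of $\Sigma$ form a product set $\prod_i\mathcal R_i$. User $i$ knows $\mathcal R_i$ from $I^i$, the transcript and its own string.

Let $\mu_i$ be the null probability of $\mathcal R_i$. When $\mu_i>0$, let $g_{i,u}$ be the density, with respect to $\nu_i$, of entry $u$ of a null table conditioned on $\mathcal R_i$.

Given $(I,U,Y)$, this value of $\Sigma$ has probability $\prod_i\mu_i$ in the null experiment and $\prod_i\mu_i\,g_{i,U}(Y^i)$ in the planted one. The total variation distance therefore equals
$$\mathbb E_{\rm null}\Big(1-\prod_ig_{i,U}(Y^i)\Big)_+\le\mathbb E_{\rm null}\min\Big\{1,\sum_i\big(1-g_{i,U}(Y^i)\big)_+\Big\}.\tag{6}$$

Let $\kappa_{i,u}$ be the relative entropy of $g_{i,u}\nu_i$ with respect to $\nu_i$. Relative entropy with respect to a product measure is superadditive, so
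$$\sum_u\kappa_{i,u}\le\ln(1/\mu_i).$$

Except with null probability $\eta/2$, we have $\prod_i\mu_i\ge2^{-m}\eta/2$. In that case each set
$$\mathcal S_i=\{u:\kappa_{i,u}>(\eta/2N)^2\}$$
has at most $\ell(m)$ elements.

In the null experiment the tables are just private coins. User $i$ can list $\mathcal S_i$ whenever it is this small. So the probability that all the sets are small and one contains $U$ is at most $\mathrm{List}(U\mid I;n,\ell(m))$.

In the remaining case, $U\notin\mathcal S_i$ for every $i$. Under the null law, $Y$ is independent of $(I,U,\Sigma)$. By Pinsker's inequality, each summand in (6) then has conditional expectation at most $\sqrt{\kappa_{i,U}/2}\le\eta/(2N)$. Adding the three cases proves the lemma. ∎

To prove Lemma 2, set
$$\eta=\frac1{100J},\qquad\ell_1=\ell(JND),\qquad|\mathcal U|=N\ell_1/\eta,$$
$$\ell_2=\ell\big(JND+N\ell_1\lceil\log_2|\mathcal U|\rceil\big),\qquad|\mathcal A|=100JN^2|\mathcal U| .$$
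These sizes are polynomial in $JND$. Thus $N\ell_22^{-D}\le\eta$ when $D\ge C\log(JND)$. A union bound shows that the tables are collision-free with probability at least $0.99$.

Order the tables as
$$Z_1,\ H_1,\ (A_1,Z_2),\ H_2,\ \dots,\ (A_{J-1},Z_J),$$
treating each pair as one table indexed by $\mathcal U$. Let $I_j$ be the users' tables through $Z_j$, and $I_j'$ their tables through $H_j$. Define
$$P_j=\mathrm{List}(c_j\mid I_j;jND,\ell_2),\qquad P_j'=\mathrm{List}(u_j\mid I'_j;jND,\ell_1).$$
The decoys in $Z_1$ are private coins, so Lemma 1 gives $P_1\le\eta$.

**From $c_j$ to $u_j$.** Apply Lemma 4 to $H_j$, with $I=I_j$, $U=c_j$ and $Y^i=u_j$. Take the private strings to be encodings of the users' lists. In the null experiment $u_j$ is uniform and independent of these lists. They contain it with probability at most $N\ell_1/|\mathcal U|=\eta$. Hence
$$P_j'\le P_j+2\eta .\tag{7}$$

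**From $u_j$ to $c_{j+1}$.** Take a deterministic protocol on $I_{j+1}$, padded to length $(j+1)ND$. Apply Lemma 4 to its first $jND$ bits $\Sigma$, with empty private strings. Here the table is $(A_j,Z_{j+1})$, and
$$I=I_j',\qquad U=u_j,\qquad Y^i=(a_j,z^i_{j+1}).$$

In the planted experiment, the users' tables $X^i$ are independent given $(I,U,Y,\Sigma)$, by the rectangle property. The conditional law of $X^i$ depends only on $(I^i,U,\Sigma,Y^i)$. So each user can resample its table privately from this law, and the users can then finish the protocol, with no change in the success probability.

Apply the same resampling and continuation to the null law of $(I,U,Y,\Sigma)$, using an arbitrary table where the conditional law is undefined. By Lemma 4, the success probability changes by at most $P_j'+\eta$.

Under the null law, $(I,U,\Sigma,a_j)$ is independent of $(z_{j+1},c_{j+1})$ and can be treated as public coins. What remains is a protocol of cost $ND$ for a single link. By Lemma 1 it succeeds with probability at most $\eta$. Hence
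$$P_{j+1}\le P_j'+2\eta .\tag{8}$$

Together, (7) and (8) give $P_J\le4J\eta=0.04$. Any user can put the protocol's output on its list, so the lemma follows. ∎

## Appendix E: Proof of Lemma 3

Each user has a potential well in block $y_j$ for every address. The users' wells coincide only at the planted address. The first block that is outside the wells controls the shared workspace $v$. It pulls $v$ to $c_j$, where the table $H_j$ pulls that block into the common well.

**Construction.** By a volume count, the ball of radius 20 around $0\in\mathbb R^b$ contains a 10-separated set of $2^b$ points. Assign distinct points $e(u,a)$ of this set to the pairs in $\mathcal U\times\mathcal A$. Write
$$e_j^i(u)=e(u,A_j^i(u)),\qquad e_j=e(u_j,a_j).$$

Fix the following smooth functions, whose first two derivatives have bounds independent of dimension:

- a radial bump $\phi$ with values in $[0,1]$, equal to 1 for norm at most 3 and to 0 for norm at least 4;
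- a nondecreasing $\zeta$ with $\zeta(t)=t$ on $[0,5]$ and $\zeta(t)=9$ for $t\ge16$;
- a nonincreasing $\Gamma$, equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$;
- $\psi(y)=\|y\|^2/(1+\|y\|^2)$.

Let $\mathrm{Hub}_a$ vanish at 0 and have as its gradient the projection onto the ball of radius $a$. Put $\chi(v)=\phi(v/R)\,v$. Its Jacobian has norm at most a constant $C_\chi$ that does not depend on $R$. Set
$$R=C_\chi(2R_0+1)+2,\qquad\beta=\frac1{4\sup\|\nabla\phi\|},\qquad c_0=10^{-6}\beta .$$

Define
$$q_j^i=\zeta\big(\min_u\|y_j-e_j^i(u)\|^2\big)\ \ (j<J),\qquad q_J^i=9,$$
$$Q_j^i=\sum_{l\le j}q_l^i,\qquad\omega_j^i=\Gamma(Q_{j-1}^i)-\Gamma(Q_j^i).$$
The weights $\omega_j^i$ are nonnegative and sum to 1 over $j$. Next let
$$m_j^i=-\sum_{u}\phi\big(y_{j-1}-e_{j-1}^i(u)\big)\langle Z_j^i(u),\chi(v)\rangle+\beta\sum_{c\in\mathcal C}\phi(v-c)\,\psi\big(y_j-e_j^i(H_j^i(c))\big).$$
For $j=1$ the first term is $-\langle z_1^i,\chi(v)\rangle$, which user $i$ knows because $u_0$ is fixed. For $j=J$ the second term is omitted. By separation, each sum has at most one nonzero term at any point.

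With a constant $B$ chosen below, set
$$S_i=\sum_{j\le J}\omega_j^im_j^i,\qquad f_i=BQ_J^i+S_i+\mathrm{Hub}_R(v)+\sum_{j<J}(\mathrm{Hub}_{21}-\mathrm{Hub}_{20})(y_j).$$

**Smoothness.** Drop the index $i$. Each $q_j$ is smooth, with $0\le q_j\le9$, $\|\nabla q_j\|^2\le Cq_j$ and $\|\nabla^2q_j\|\le C$. Fix $x$ and a unit direction whose $y_j$-component is $\xi_j$, and use primes for derivatives in that direction. We claim that
$$\sum_j\big(\omega_j+|\omega_j'|+|\omega_j''|\big)\le C.\tag{9}$$

Let $j_0$ be the first index with $Q_{j_0}\ge2$. The terms with $j>j_0$ vanish at $x$. For the others, Cauchy–Schwarz gives
$$\sum_{j\le j_0}q_j\le11,\qquad\sum_{j\le j_0}|q_j'|\le C\sum_{j\le j_0}\sqrt{q_j}\,\|\xi_j\|\le C,\qquad\sum_{j\le j_0}|q_j''|\le C\sum_j\|\xi_j\|^2\le C,$$
where $\xi_J=0$. So the sequence $(Q_j,Q_j',Q_j'')_{0\le j\le j_0}$ starts at zero and has total variation at most $C$.

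The first two derivatives of $\Gamma(Q_j)$ are $\Gamma'(Q_j)Q_j'$ and $\Gamma''(Q_j)(Q_j')^2+\Gamma'(Q_j)Q_j''$. Both are Lipschitz functions of that triple on bounded sets. Their total variation in $j$ is therefore at most $C$, which proves (9).

The value, gradient and Hessian of each $m_j^i$ are bounded by $C\sqrt N$. By (9), the same is true of $S_i$. The other terms of $f_i$ act on single blocks, and each has a bounded and Lipschitz gradient. This proves (a).

**Removing the decoy wells.** Assume from now on that the tables are collision-free. Use a star for the functions obtained by keeping only the planted address in each minimum and each sum over $u$. The tables $H_j^i$ and their targets $e_j^i(H_j^i(c))$ are unchanged. Thus $q_j^*=\zeta(\|y_j-e_j\|^2)$ for $j<J$, and the weights $\omega_j^*$ are common to all users.

We claim that every $x$ has a neighborhood on which $S_i=S_i^*$ for all but at most one user. Let $j$ be the first index with $\|y_j-e_j\|>5$, or $j=J$ if there is none.

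For $l<j$, the block $y_l$ is at distance at least 5 from every decoy well. So near $x$ we have $q_l^i=q_l^*$ for $l<j$, and $m_l^i=m_l^{i*}$ for $l\le j$.

If $j<J$, at most one well is at distance less than 5 from $y_j$. It is a decoy, so it belongs to only one user. For all other users $q_j^i=q_j^*=9$ near $x$, and all later weights vanish in both versions. This proves the claim.

Let $S$ and $S^*$ be the averages over users. By the claim,
$$|S-S^*|+\|\nabla S-\nabla S^*\|\le C/\sqrt N .\tag{10}$$
In $S^*$ the planted vectors appear only through their averages $\bar z_j$, and $\|\bar z_j\|\le2R_0+1$. Applying (9) to the weights $\omega^*_j$ and using (10), we obtain
$$|S|+\|\nabla S\|\le C_1\tag{11}$$
for an absolute $C_1$ that does not depend on $B$. Set $B=C_1+1$.

All terms of $f$ other than $S$ are nonnegative, and $f(0)\le9BJ+C_1$. This proves (b).

Likewise, near any point at most one user has $q_j^i\ne q_j^*$. So the gradient of $\frac1N\sum_iq_j^i$ is within $C/N$ of $\nabla q_j^*$. The two are equal when $\|y_j-e_j\|\le5$.

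**Stationary points.** Suppose $\|\nabla f(x)\|\le c_0$. Now let $j$ be the first index with $\|y_j-e_j\|>2$, or $j=J$ if there is none.

The gradient of $\mathrm{Hub}_{21}-\mathrm{Hub}_{20}$ at $y$ is $\min\{1,(\|y\|-20)_+\}\,y/\|y\|$. It has nonnegative inner product with $y-e_l$, because $\|e_l\|\le20$.

*The earlier blocks are close to their wells.* Let $\sigma^2=\sum_{l<j}\|y_l-e_l\|^2$. Differentiate $f$ along the vector with components $y_l-e_l$ for $l<j$, and zero elsewhere. By (11),
$$c_0\sigma\ge2B\sigma^2-C_1\sigma,$$
so $\sigma\le1/2$. Therefore $Q_{j-1}^*<1$ and $Q_j^*>2$, and $\omega_j^*=1$ near $x$.

*The workspace is close to $c_j$.* By (10) and the choice of $\beta$,
$$\nabla_vf=\nabla\mathrm{Hub}_R(v)-\nabla\chi(v)^{\top}\bar z_j+\mathrm{err},\qquad\|\mathrm{err}\|\le\frac14+\frac C{\sqrt N}\le\frac12,$$
for $N_0$ large. If $\|v\|\ge R$, the choice of $R$ makes this gradient have norm at least $3/2$, which is impossible. So $\|v\|<R$ and $\nabla_vf=v-\bar z_j+\mathrm{err}$. Hence
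$$\|v-c_j\|\le c_0+\tfrac12+1<3 .\tag{12}$$

*The chain is complete.* Suppose $j<J$. By (12) and (1), the only part of $S^*$ that depends on $y_j$ near $x$ is $\beta\psi(y_j-e_j)$. Differentiate $f$ in the unit direction of $y_j-e_j$. This term, the term $Bq_j^*$ and the Huber term all contribute nonnegatively. Replacing the actual functions by their starred versions changes the derivative by at most $C/\sqrt N$.

If $\|y_j\|\le40$, then $t=\|y_j-e_j\|$ lies in $[2,60]$. The $\psi$ term contributes $2\beta t/(1+t^2)^2\ge9c_0$.

If $\|y_j\|>40$, the Huber term contributes at least $(\|y_j\|-20)/(\|y_j\|+20)\ge1/3$.

For $N_0$ large, the derivative exceeds $c_0$ in both cases, a contradiction. So $j=J$, and (12) proves (c). ∎
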